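# A SHORT PROOF OF MODEL SELECTION CONSISTENCY FOR VARIABLE SELECTION BY VOTING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the main theorem of Dai, Müller and Carroll (2026) on sparse linear models with a fixed design. It asserts that a weighted $L_1$ penalized estimator agrees with an oracle estimator with probability tending to one, and that a vote among several such estimators recovers the true model. We derive both limits from Jensen's inequality, the mean value theorem and two scalar tail bounds. The theorem also specifies an exponential rate for the first limit. Under the assumptions printed in the authors' preprint this rate is false, even for least squares with a design of signs. We prove it up to a vanishing remainder, and give conditions under which it holds unchanged. The same Jensen step treats the check function without any uniform bound on its discontinuous score.

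*Key words and phrases:* Convex loss function; Jensen's inequality; Oracle estimator; Weighted Lasso.

## 1. Introduction

A basic question about a sparse regression estimator is whether it finds exactly the predictors that affect the response. For the $L_1$ penalty (Tibshirani, 1996) and its weighted versions (Zou, 2006), the usual answer compares the estimator with an oracle that knows these predictors. Dai, Müller and Carroll (2026) make this comparison for general convex losses, with exponentially many predictors. Their Theorem 1 is the theoretical basis for selecting variables by a vote among several losses.

The standard technique is to solve the oracle problem and extend its solution to a solution of the full optimality conditions. This is the primal–dual witness method of Wainwright (2009). Huang and Zhang (2012) work from the optimality conditions for weighted penalties and smooth convex losses. The closest predecessor of the voting theorem is Bradic et al. (2011), where agreement with the oracle and the rate of estimation are two separate theorems. The proof in Dai et al. (2020), the preprint of the voting article, proceeds by verifying the conditions of their Lemma 1. For the check function, Wang et al. (2012) and Fan et al. (2014) also need to bound discontinuous scores uniformly over a ball.

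We keep the idea of examining the oracle problem first, but replace the optimality conditions by one application of Jensen's inequality. A single random radius then controls both false positives and false negatives. No dual vector, sign pattern, inverse Hessian or separate rate theorem is needed. Since the Jensen step compares only function values, for the check function it can be applied at nonrandom points, which removes the uniform bound on the scores.

Two qualifications apply. First, the journal article lists its assumptions in an online supplement that was not available to us. We use those of Dai et al. (2020), extended to allow the intercept and the diverging design entries described in the journal article. Second, we do not prove the exponential rate in its stated generality, because under these assumptions it is false. Both limit statements are proved without additional conditions.

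Section 2 states the original claims, their limitations and our main result. Section 3 deals with the check function, and Section 4 concludes. The assumptions, proofs and counterexamples follow in the Supplementary Material at the end of this article.

## 2. Selection consistency with convex loss functions

We write $c$ and $C$ for positive constants that do not depend on $n$ and may change from line to line. The relation $a_n\gg b_n$ stands for $b_n/a_n\to0$. The norm $\|\cdot\|$ is Euclidean, and $e_0,\ldots,e_p$ are the coordinate vectors of $\mathbb R^{p+1}$. Scalar functions act on vectors componentwise.

The model is $Y=X\vartheta+\varepsilon$, with independent and identically distributed errors. The matrix $X$ is nonrandom, with rows $X_i^{\mathrm T}$ and columns $x_0=(1,\ldots,1)^{\mathrm T},x_1,\ldots,x_p$. The non-zero slopes are indexed by $\mathcal Q=\{1,\ldots,q\}$, where $1\le q<p$, and $\mathcal Q^c=\{q+1,\ldots,p\}$. Let $S=(x_0,\ldots,x_q)$, with rows $S_i^{\mathrm T}$, and let $\Theta=\{\theta:\theta_j=0\text{ for }j\in\mathcal Q^c\}$.

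Given a fixed number $K$ of convex losses, put

$$
L_k(\theta)=\sum_{i=1}^n\ell_k(Y_i-X_i^{\mathrm T}\theta),\qquad F_k(\theta)=L_k(\theta)+n\lambda_{n,k}\sum_{j=1}^pd_{kj}|\theta_j|. \tag{2.1}
$$

The estimator $\widehat\vartheta_k$ minimizes $F_k$ over $\mathbb R^{p+1}$, and the oracle $\widehat\vartheta_k^o$ minimizes it over $\Theta$. When minimizers are not unique, $\widehat\vartheta_k=\widehat\vartheta_k^o$ means that the two problems have the same non-empty solution set. Let $\widehat{\mathcal Q}_k$ index the non-zero slopes of $\widehat\vartheta_k$. For $\alpha\in\{1,\ldots,K\}$, the vote $\widehat{\mathcal Q}(\alpha)$ collects the indices lying in at least $\alpha$ of these sets.

Set $K^*=\max\{\alpha,K-\alpha+1\}$ and $z_n=n^{(\nu_0-2\nu_1)_+/2+\nu_2}$, with the exponents of Section S1. Theorem 1 of Dai et al. (2026) asserts that, for $k\le K^*$,

$$
\mathrm{pr}(\widehat\vartheta_k=\widehat\vartheta_k^o)\ge1-2(p-q)\exp(-cz_n^2)\to1, \tag{2.2}
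$$

and that $\min_{j\in\mathcal Q}|\vartheta_j|\gg(q/n)^{1/2}$ implies

$$
\mathrm{pr}(\widehat{\mathcal Q}_k=\mathcal Q)\to1,\qquad\mathrm{pr}\{\widehat{\mathcal Q}(\alpha)=\mathcal Q\}\to1. \tag{2.3}
$$

The central assumption concerns a subgradient $\psi_k$ of $\ell_k$ and the matrix $G_k(\theta)=\mathrm{diag}\{\psi_k'(Y-X\theta)\}$. On the ball $\mathcal B=\{\theta\in\Theta:\|\theta-\vartheta\|\le\rho_n\}$ it requires

$$
\lambda_{\min}\{S^{\mathrm T}G_k(\theta)S\}\ge M_1n,\qquad\max_{j\in\mathcal Q^c}\|S^{\mathrm T}G_k(\theta)x_j\|\le M_2n^{1-\nu_1}. \tag{2.4}
$$

### 2.1 Limitations of the original statement

The bound (2.2) accounts for the scores of the $p-q$ irrelevant predictors at $\vartheta$. However, one large error can also displace the oracle far enough for an irrelevant predictor to enter. In Example 1 of Section S3 this has probability at least $\exp(-4n^{9/16})/2$, whereas (2.2) allows only $2\exp(-cn^{3/4})$. The example uses the quadratic loss, double exponential errors and design entries $\pm1$. It therefore does not depend on how one treats non-differentiable losses or diverging entries.

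Condition (2.4) also excludes the check function, for which $G_k$ vanishes wherever it exists. One might replace $G_k(\theta)$ by the diagonal matrix $\overline G_k(\theta)$ with entries
$$
\partial E\{\psi_k(Y_i-X_i^{\mathrm T}\theta+x)\}/\partial x\,|_{x=0}.
$$
Example 2 shows that after this change alone even (2.3) can fail. Section 3 gives a valid result based on expected curvature.

### 2.2 Proposed argument

To exclude all irrelevant predictors at once, it suffices to find two test points for each of them.

**Proposition 1.** *Let $f:\mathbb R^{p+1}\to\mathbb R$ be convex, with $f_0=\inf_\Theta f$ finite, and let $w_j\ge0$ for $j\in\mathcal Q^c$. Suppose that for each $j\in\mathcal Q^c$ and each of the two signs there are a point $\theta'\in\Theta$ and a number $t\ne0$ of that sign such that*

$$
f(\theta'+te_j)<f_0+w_j|t|. \tag{2.5}
$$

*Then $f(\theta)+\sum_{j\in\mathcal Q^c}w_j|\theta_j|>f_0$ for every $\theta\notin\Theta$.*

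We always take $w_j=n\lambda_{n,k}d_{kj}$ and $f(\theta)=F_k(\theta)-\sum_{j\in\mathcal Q^c}w_j|\theta_j|$. If the oracle exists, the conclusion then says that $\widehat\vartheta_k=\widehat\vartheta_k^o$.

**Remark 1.** The idea behind Proposition 1 is classical: upper bounds on a convex function around a point limit its slope there (cf. Rockafellar, 1970, Section 10). What is useful here is that $\theta'$ need not be a minimizer and $t$ need not be small.

### 2.3 Consistency of the weighted $L_1$ estimators and the vote

**Theorem 1.** *Under Assumptions 1–5 of Section S1 there are $c>0$ and $\delta_n\to0$ such that, for $k=1,\ldots,K^*$,*

$$
\mathrm{pr}(\widehat\vartheta_k=\widehat\vartheta_k^o)\ge1-2(p-q)\exp(-cz_n^2)-\delta_n\to1. \tag{2.6}
$$

*If also $\min_{j\in\mathcal Q}|\vartheta_j|\gg(q/n)^{1/2}$, then (2.3) holds.*

By Example 1 the remainder $\delta_n$ cannot always be deleted. The next result gives conditions under which it can.

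**Corollary 1.** *In Theorem 1, let $M_1$ and $M_2$ be constants, $\nu_1\ge0$ and $\rho_n\gg z_n/n^{1/2}$. Suppose that either*

*(i) $\psi_k(\varepsilon_1)$ is sub-Gaussian, or*

*(ii) $\max_i\|S_i\|=O\{n^{1/2}/(z_n+q^{1/2})\}$.*

*Then (2.2) holds as stated.*

**Remark 2.** The condition on $\rho_n$ is automatic if $\nu_2=0$. It is also no restriction for the quadratic loss, where $G_k$ does not depend on $\theta$. Theorem 1 and case (i) cover the whole range $q=O(n^{\nu_0})$ with $\nu_0<1$.

**Remark 3.** The results extend to Lipschitz scores with corners, such as those of the Huber and expectile losses. It suffices to impose (2.4) where $G_k$ exists, provided $\psi_k$ is almost surely differentiable at $\varepsilon_1$. Then $G_k$ exists almost everywhere on each segment starting at $\vartheta$. Integration along the segment gives inequalities (S.2) and (S.3) below, which are all that the proof needs from (2.4).

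## 3. The check function

For Theorem 1 we use (2.5) with $\theta'=\widehat\vartheta_k^o$ and small $t$. For a loss with a kink we instead take $\theta'=\vartheta$ and $t$ proportional to $\lambda_{n,k}$. The test points are then nonrandom, so Hoeffding's inequality applies to each of them.

**Theorem 2.** *Let $\ell_k$ be Lipschitz, with $E\{\psi_k(\varepsilon_1+x)\}=O(|x|)$ as $x\to0$. Suppose that Assumptions 1, 2, 4 and 5 hold, that $\min(\rho_n,\lambda_{n,k})\gg(q/n)^{1/2}$, and that for a constant $M_1>0$,*

$$
E\{L_k(\theta)-L_k(\vartheta)\}\ge M_1n\|\theta-\vartheta\|^2/2\qquad(\theta\in\mathcal B). \tag{3.1}
$$

*Then (2.6) holds with $\delta_n=\exp\{-cn\min(\rho_n,\lambda_{n,k})^2\}$, and (2.2) holds if $\rho_n\gg z_n/n^{1/2}$. If each of the first $K^*$ losses meets these conditions or those of Theorem 1, and $\min_{j\in\mathcal Q}|\vartheta_j|\gg(q/n)^{1/2}$, then (2.3) holds.*

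**Remark 4.** The check function satisfies the conditions on $\ell_k$ when the error distribution function is differentiable at the relevant quantile. By Taylor's theorem, (3.1) follows from the first half of (2.4) with $\overline G_k$ in place of $G_k$. The second half of (2.4) is not needed. In exchange we require $\lambda_{n,k}\gg(q/n)^{1/2}$, which already follows from Assumption 5 when $q=O(z_n^2)$, for instance when $\nu_1=0$.

## 4. Concluding remarks

Consistency of the vote reduces to locating the oracle and testing two points for each irrelevant predictor. The exponential rate (2.2) needs, in addition, a tail bound for the oracle, and the original assumptions do not supply one of that strength. We have not treated the check function with tuning parameters of order $(q/n)^{1/2}$ or smaller. Fan et al. (2014) obtain results in that range under stronger restrictions on $q$ and the design.

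## Supplementary Material

### S1. Assumptions

The following conditions concern $k=1,\ldots,K^*$ only.

**Assumption 1.** The loss $\ell_k:\mathbb R\to\mathbb R$ is convex, $E\{\psi_k(\varepsilon_1)\}=0$, and $E|\psi_k(\varepsilon_1)|^m\le Cm!\,T^{m-2}$ for some $T>0$ and all integers $m\ge2$.

**Assumption 2.** There are constants $\nu_0\in(0,1)$, $\nu_1$, $\nu_2\ge0$ and $0<\kappa<(\nu_0-2\nu_1)_++2\nu_2$ with $q=O(n^{\nu_0})$ and $\log p=O(n^\kappa)$. In particular, $z_n\to\infty$ and $\log p=o(z_n^2)$.

**Assumption 3.** For some $\rho_n\gg n^{(\nu_0-1)/2}$, the matrix $G_k$ exists and satisfies (2.4) on $\mathcal B$. The positive factors $M_1$ and $M_2$ may be random and depend on $n$, provided $M_1^{-1}+M_2=O_p(1)$.

**Assumption 4.** We have $\lambda_{\max}(S^{\mathrm T}S)=O(n)$, $\max_j\|x_j\|^2=O(n)$ and $\max_{i,j}|X_{ij}|=O(n^{1/2}/z_n)$.

**Assumption 5.** The tuning parameter and the non-negative weights satisfy
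$$
\lambda_{n,k}\gg z_n/n^{1/2},\qquad\lambda_{n,k}\max_{j\in\mathcal Q}d_{kj}=O(n^{-1/2}),\qquad\liminf_{n\to\infty}\min_{j\in\mathcal Q^c}d_{kj}>0.
$$

These conditions correspond to those of Dai et al. (2020) as follows.

- Assumption 1 is part of their Assumption 2, and Assumption 2 is part of their Assumptions 3 and 6.
- Assumption 3 is their Assumption 4. We take the mixed norm one irrelevant predictor at a time, as in Bradic et al. (2011); the preprint displays the transposed block.
- Assumption 4 follows from their Assumptions 5 and 6, which include bounded entries and $z_n^2\le n$.
- For $\nu_1\ge0$, Assumption 5 follows from their Assumptions 6 and 7.

If the score is centered only after a shift, so that $E\{\psi_k(\varepsilon_1-b_k)\}=0$, we subtract $b_k$ from the errors and add it to $\vartheta_0$. This changes neither the estimators nor $\mathcal Q$, and it accommodates different quantile levels.

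### S2. Proofs

We fix $k$, drop it from the notation and take $n$ large. Finitely many $n$ can be ignored, because decreasing $c$ makes the lower bounds trivial for them. Write
$$
\xi=\psi(\varepsilon),\qquad\lambda=\lambda_{n,k},\qquad d=\min_{j\in\mathcal Q^c}d_j,\qquad D=n\lambda\Big(\sum_{j\in\mathcal Q}d_j^2\Big)^{1/2}.
$$
The penalty is $D$-Lipschitz on $\Theta$, and $D=O\{(nq)^{1/2}\}$ by Assumption 5. Under Assumption 1, Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.11) gives, for $a\in\mathbb R^n$ and $t>0$,

$$
\mathrm{pr}(|a^{\mathrm T}\xi|>t)\le2\exp\{-ct^2/(\|a\|^2+t\max_i|a_i|)\}. \tag{S.1}
$$

**Proof of Proposition 1.** Let $\theta\notin\Theta$. For each $j\in\mathcal Q^c$ with $\theta_j\neq0$, choose a test point $v_j$ from (2.5) whose step $t_j$ has the sign of $-\theta_j$, and put $a_j=|\theta_j/t_j|$. The convex combination $(\theta+\sum a_jv_j)/(1+\sum a_j)$ lies in $\Theta$. By Jensen's inequality and (2.5),

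$$
\Big(1+\sum a_j\Big)f_0\le f(\theta)+\sum a_jf(v_j)<f(\theta)+\sum a_jf_0+\sum w_j|\theta_j|.
$$

Subtracting $\sum a_jf_0$ gives the claim. $\square$

**Proof of Theorem 1.** Define the radius $R=2(\|S^{\mathrm T}\xi\|+D)/(M_1n)$ and the events

$$
A_1=\Big\{\max_{j\in\mathcal Q^c}|x_j^{\mathrm T}\xi|\le n^{1/2}z_n\Big\},\qquad A_2=\{R<\rho_n,\ M_2R\le n^{\nu_1}\lambda d/2\}.
$$

On $\mathcal B$ we have $\partial_jL(\theta)=-x_j^{\mathrm T}\psi(Y-X\theta)$. Apply Taylor's theorem to $L$, and the mean value theorem to $\partial_jL$, on the segment from $\vartheta$ to $\theta\in\mathcal B$. By (2.4),

$$
F(\theta)-F(\vartheta)\ge(M_1n/2)\,\|\theta-\vartheta\|\,(\|\theta-\vartheta\|-R), \tag{S.2}
$$

$$
|\partial_jL(\theta)|\le|x_j^{\mathrm T}\xi|+M_2n^{1-\nu_1}\|\theta-\vartheta\|\qquad(j\in\mathcal Q^c). \tag{S.3}
$$

Suppose $A_1\cap A_2$ occurs. By (S.2) and convexity, $F(\theta)>F(\vartheta)$ for all $\theta\in\Theta$ with $\|\theta-\vartheta\|>R$. Hence the oracle exists and $\|\widehat\vartheta^o-\vartheta\|\le R$. (It is also unique, since $L$ is strictly convex on $\mathcal B$.) Now (S.3) gives
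$$
|\partial_jL(\widehat\vartheta^o)|\le n^{1/2}z_n+n\lambda d/2<n\lambda d_j\qquad(j\in\mathcal Q^c).
$$
So (2.5) holds with $\theta'=\widehat\vartheta^o$ and all small $t\ne0$, and Proposition 1 yields $\widehat\vartheta=\widehat\vartheta^o$.

By (S.1) and Assumption 4, $\mathrm{pr}(A_1^c)\le2(p-q)\exp(-cz_n^2)$, which tends to zero by Assumption 2. Next, $E\|S^{\mathrm T}\xi\|^2=E(\xi_1^2)\,\mathrm{tr}(S^{\mathrm T}S)=O(nq)$, so Markov's inequality gives $R=O_p\{(q/n)^{1/2}\}$. Since $n^{\nu_1}z_n\ge n^{\nu_0/2}$, Assumptions 2, 3 and 5 imply

$$
\min(\rho_n,n^{\nu_1}\lambda)\gg(q/n)^{1/2}. \tag{S.4}
$$

Thus $\delta_n=\mathrm{pr}(A_2^c)\to0$, which proves (2.6).

Under the signal condition, $R<\min_{j\in\mathcal Q}|\vartheta_j|$ with probability tending to one. Together with $A_1\cap A_2$, this forces $\widehat{\mathcal Q}_k=\mathcal Q$. When that holds for all $k\le K^*$, each relevant predictor has at least $K^*\ge\alpha$ votes, and each irrelevant one has at most $K-K^*\le\alpha-1$. This proves (2.3). $\square$

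**Proof of Corollary 1.** Put $s=z_n+q^{1/2}$. There is a constant $C_0$ such that, for every unit vector $v\in\mathbb R^{q+1}$,
$$
\mathrm{pr}\{|(Sv)^{\mathrm T}\xi|>C_0n^{1/2}s\}\le2\exp(-4s^2).
$$
This follows from $\|Sv\|^2=O(n)$, using the Chernoff bound in case (i) and (S.1) in case (ii).

The unit sphere has a $1/2$-net of at most $5^{q+1}$ points (Vershynin, 2018, Corollary 4.2.13), and $\|S^{\mathrm T}\xi\|$ is at most twice the maximum of $|(Sv)^{\mathrm T}\xi|$ over this net. Hence $R\le Cs/n^{1/2}$ outside an event of probability at most $2\cdot5^{q+1}\exp(-4s^2)\le\exp(-z_n^2)$.

By (S.4) and the hypotheses, $\min(\rho_n,n^{\nu_1}\lambda)\gg s/n^{1/2}$. Therefore $\delta_n\le\exp(-z_n^2)$, and this term is absorbed by decreasing $c$. $\square$

**Proof of Theorem 2.** We locate the oracle by a standard convexity and concentration argument (Hjort and Pollard, 1993; van de Geer, 2008; Fan et al., 2014). It uses two general inequalities. Let $\phi_1,\ldots,\phi_n$ be independent random $\Lambda$-Lipschitz functions vanishing at zero, let $\mathcal H\subset\mathbb R^n$ be compact, and put $Z=\sup_{h\in\mathcal H}\sum_i\{E\phi_i(h_i)-\phi_i(h_i)\}$. Then

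$$
EZ\le4\Lambda E\sup_{h\in\mathcal H}|\sigma^{\mathrm T}h|,\qquad\mathrm{pr}(Z>EZ+t)\le\exp\Big\{-\frac{t^2}{8\Lambda^2\sup_{\mathcal H}\|h\|^2}\Big\},
$$

where $\sigma$ is a vector of independent symmetric signs. The first is symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The second is Theorem 9 of Massart (2000).

Let $r=r_n$ satisfy $\rho_n\ge r\gg(q/n)^{1/2}$. Take $\phi_i(x)=\ell(\varepsilon_i-x)-\ell(\varepsilon_i)$ and $\mathcal H=\{Su:\|u\|\le r\}$. Then $EZ\le Cr(nq)^{1/2}=o(nr^2)$, so $Z\le M_1nr^2/4$ with probability at least $1-\exp(-cnr^2)$. On this event, (3.1) and $Dr=o(nr^2)$ give

$$
F(\theta)-F(\vartheta)>M_1n(\|\theta-\vartheta\|^2-r^2)/2\qquad(\theta\in\Theta,\ \|\theta-\vartheta\|\le r).
$$

By convexity, oracle solutions exist and all of them satisfy

$$
\|\widehat\vartheta^o-\vartheta\|<r,\qquad f_0=F(\widehat\vartheta^o)>F(\vartheta)-M_1nr^2/2. \tag{S.5}
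$$

We now test the points $\vartheta\pm te_j$, where $t=a\lambda$ for a small constant $a>0$. As $\psi$ is bounded, $|E\psi(\varepsilon_1+x)|\le C|x|$ for all $x$, and integration gives $E\phi_i(x)\le Cx^2$. Also $|\phi_i(x)|\le\Lambda|x|$ and $\|x_j\|^2\le Cn$. Hoeffding's inequality therefore shows that

$$
f(\vartheta\pm te_j)-F(\vartheta)=\sum_i\phi_i(\pm tX_{ij})\le Cnt^2+tn^{1/2}z_n
$$

for both signs and all $j\in\mathcal Q^c$, except with probability at most $2(p-q)\exp(-cz_n^2)$. Combining this with (S.5) for $r=\min(\rho_n,t)$, we obtain

$$
f(\vartheta\pm te_j)-f_0\le t\{(C+M_1/2)an\lambda+n^{1/2}z_n\}<t\,n\lambda d_j,
$$

provided $a$ is small enough; note that $C$ does not depend on $a$. Proposition 1 now gives (2.6) with the stated $\delta_n$. If $\rho_n\gg z_n/n^{1/2}$, then $\delta_n\le\exp(-z_n^2)$ is absorbed as before.

Finally, (S.5) with $r=\min(\rho_n,\min_{j\in\mathcal Q}|\vartheta_j|)$ shows that, with probability tending to one, no relevant predictor is missed. Counting votes as in Theorem 1 proves (2.3). $\square$

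### S3. Counterexamples

Both examples run along a subsequence of sample sizes. They have $K=1$, $p=q+1$, $d_p=1$, and $\vartheta_j=1$ and $d_j=1/n$ for $j\in\mathcal Q$. The losses are differentiable, so the residual vector $\widehat\varepsilon=Y-X\widehat\vartheta$ satisfies

$$
|x_j^{\mathrm T}\psi(\widehat\varepsilon)|\le n\lambda d_j\qquad(j=0,\ldots,p;\ d_0=0). \tag{S.6}
$$

Otherwise a small change in coordinate $j$ would decrease $F$.

**Example 1: the bound (2.2) fails.** Let $\ell(x)=x^2/2$, and let the errors have density $e^{-|x|}/2$. Take $n=4^l$ with $l$ a multiple of four. Index the rows by $(a,b)\in\{0,1\}^l\times\{0,1\}^l$, with $(0,0)$ first.

The $n$ vectors $h_{st}(a,b)=(-1)^{s^{\mathrm T}a+t^{\mathrm T}b}$, for $s,t\in\{0,1\}^l$, are orthogonal. Set $x_p(a,b)=(-1)^{a^{\mathrm T}b}$. Summing first over $b$ gives $h_{st}^{\mathrm T}x_p=n^{1/2}(-1)^{s^{\mathrm T}t}$. At least half of the pairs $(s,t)$ have $s^{\mathrm T}t$ even. Form $S$ from $q+1=n^{7/8}$ of the corresponding vectors, starting with $x_0=h_{00}$. Then

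$$
G=I,\qquad S^{\mathrm T}S=nI,\qquad S^{\mathrm T}x_p=n^{1/2}(1,\ldots,1)^{\mathrm T},\qquad\|S^{\mathrm T}x_p\|=n^{15/16}.
$$

Choose $\nu_0=7/8$, $\nu_1=1/16$, $\nu_2=0$, $\kappa=1/2$, $\rho_n=1$ and $\lambda=n^{-1/16}$, so that $z_n^2=n^{3/4}$. Assumptions 1–5 hold with $M_1=M_2=1$. So do Assumptions 1–8 of Dai et al. (2020), with either orientation of the mixed norm.

The vector $w=x_p-n^{-1/2}\sum_{j=0}^qx_j$ is orthogonal to the columns of $S$, and its first entry is $w_1=1-n^{3/8}$. If $\widehat\vartheta\in\Theta$, then (S.6) implies
$$
|w^{\mathrm T}\varepsilon|=|w^{\mathrm T}\widehat\varepsilon|\le n\lambda+n^{-1/2}q\lambda\le2n\lambda.
$$
The sum $\sum_{i>1}w_i\varepsilon_i$ is symmetric and independent of $\varepsilon_1$. Consequently

$$
\mathrm{pr}(\widehat\vartheta\ne\widehat\vartheta^o)\ge\mathrm{pr}(|w^{\mathrm T}\varepsilon|>2n\lambda)\ge\tfrac12\mathrm{pr}(|w_1\varepsilon_1|>2n\lambda)\ge\tfrac12\exp(-4n^{9/16}).
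$$

For every $c>0$ this eventually exceeds $2\exp(-cn^{3/4})$, contradicting (2.2).

**Example 2: $\overline G$ cannot replace $G$ in Theorem 1.** Let the errors be uniform on $(-1/2,1/2)$, and let $\psi(x)=x+\cos(2\pi x)/10$. Then $1/3\le\psi'\le2$. Moreover $E\psi(\varepsilon_1+x)=x$ for all $x$, so $\overline G=I$.

Take $n=16^l$ with $l\ge2$, $q=n^{3/4}$, $b=n^{1/8}$, and a $q\times q$ matrix $H$ of signs with $H^{\mathrm T}H=qI$. Let $(x_1,\ldots,x_q)$ consist of $bH$, stacked on $-bH$, stacked on zeros. Let $x_p$ equal $b$ in the first $2q$ rows, $-b$ in the next $2q$ rows, and zero elsewhere. All columns of $X$ are orthogonal. Assumptions 1–5 hold with $\overline G$ in place of $G$, for $\nu_0=3/4$, $\nu_1=1$, $\nu_2=\kappa=1/8$, $\rho_n=1$ and $\lambda=n^{-1/4}$.

Suppose $\widehat\vartheta\in\Theta$, and put $a=\widehat\vartheta_0-\vartheta_0$. Squaring (S.6) and summing over $j\in\mathcal Q$ gives
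$$
n\sum_{i\le q}\{\psi(\widehat\varepsilon_i)-\psi(\widehat\varepsilon_{q+i})\}^2\le q,
$$
so $\max_{i\le q}|\widehat\varepsilon_i-\widehat\varepsilon_{q+i}|\le3(q/n)^{1/2}\to0$. By construction, $\widehat\varepsilon_i+\widehat\varepsilon_{q+i}=\varepsilon_i+\varepsilon_{q+i}-2a$ for $i\le q$.

Define $\bar\varepsilon_i=\bar\varepsilon_{q+i}=(\varepsilon_i+\varepsilon_{q+i})/2$ for $i\le q$, and $\bar\varepsilon_i=\varepsilon_i$ for $i>2q$. Then $\widehat\varepsilon_i=\bar\varepsilon_i-a+o(1)$ uniformly in $i$. From (S.6) with $j=0$ and $\psi'\ge1/3$,
$$
|a|\le3\Big|n^{-1}\sum_i\psi(\bar\varepsilon_i)\Big|+o(1)=o_p(1).
$$
Hence, on the event $\{\widehat\vartheta\in\Theta\}$, inequality (S.6) with $j=p$ gives $|x_p^{\mathrm T}\psi(\bar\varepsilon)|/(bq)\le n^{-1/8}+o_p(1)$. But the law of large numbers shows that, in probability,

$$
x_p^{\mathrm T}\psi(\bar\varepsilon)/(bq)\to2E\psi\{(\varepsilon_1+\varepsilon_2)/2\}=4/(5\pi^2)>0.
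$$

Therefore $\mathrm{pr}(\widehat\vartheta\in\Theta)\to0$, and (2.3) fails.
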